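# Multi-Epoch SGD for Generalized Linear Models with Sublinear Work and Data Movement per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on a dense $m\times n$ data matrix spends $\Theta(n)$ operations per sample, or $\Theta(m)$ if the Gram matrix is stored. When the data exceed fast memory, it moves about as many words. Communication-avoiding SGD saves synchronizations but keeps these costs. We show that both can be lowered polynomially when the iterates are required only to $w$ bits.

We assume a smooth convex loss, normalized rows, step sizes bounded away from the stability limit, a stored Gram matrix, and $T=Em$ samples whose order is known in advance. A randomized algorithm then reproduces the run at the following expected costs per sample, up to factors polynomial in $w\ge\log(Tm)$. For cyclic, reshuffled or i.i.d. uniform sampling and a fast memory of $M\le m^2$ words, it moves $m/\sqrt{\min(E,M)}$ words using classical arithmetic. For every order, with fast matrix multiplication, it performs $m^{0.69}$ operations when $T\ge m^{2.69}$, and $m^{1/2+\epsilon}$ when $T$ exceeds a large enough power of $m$. In contrast, any program that computes single-sample logistic SGD exactly from arithmetic, $\exp$ and $\log$ needs $\Omega(\min(m,n))$ operations per sample for the three sampling rules. It moves as many words if $M\ll\min(m,n)^2$.

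**Keywords:** communication-avoiding algorithms, stochastic gradient descent, generalized linear models, finite precision, I/O complexity, matrix multiplication

## 1 Introduction

An SGD step for a generalized linear model (GLM) multiplies a few sampled rows by the current weights. The next step cannot form its product until this one has passed through a nonlinearity. A run is therefore a chain of matrix-vector products (GEMVs), each of which uses a loaded word only a constant number of times.

**Communication-avoiding SGD.** CA-SGD [2, 3] groups $s$ steps and resolves their mutual dependence through a small Gram matrix. Devarakonda, Simó Muñoz and Guidi [1] run this method in mixed precision on GPUs. Their Gram kernel, a matrix-matrix product (GEMM), reaches 92% of the tensor-core peak, while their margin and gradient GEMVs remain bandwidth-bound in every format. The Gram kernel is work that CA-SGD adds. The original work of SGD is in the GEMVs.

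We ask whether that original work can be turned into matrix multiplication, so that the same run costs less than reading each sampled row. The answer depends on what "the same run" means. For exact reformulations of logistic SGD, including CA-SGD, it is no. For agreement to $w$ bits over many epochs it is yes, and the overhead is polynomial in $w$.

**Contributions.** The upper bounds below assume normalized rows, a smooth convex loss, stable step sizes, a sample order known in advance, and a stored Gram matrix. They hold in expectation and omit factors polynomial in $w$.

- **(C1)** A run of $T$ samples reduces to a small number of linear, non-adaptive *prefix problems* whose total length is nearly $T$ (Theorem 6.2). The reduction allows any sample order and mini-batch size, and uses $O(w)$-bit fixed-point numbers.
- **(C2)** For the usual sampling rules, $E$ epochs need only $\sqrt E+E/\sqrt M$ times the data movement of one pass over the Gram matrix. For $E\le m^{1/4}$ they take $\sqrt E\,m^{2+\epsilon}$ operations. For every order, long enough runs take $m^{1/2+\epsilon}$ operations per sample, whatever the feature dimension (Theorem 4.2).
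- **(C3)** Exact logistic SGD with batch size one has no such speedup. For the usual sampling rules, every program built from arithmetic, $\exp$ and $\log$ needs $\Omega(\min(m,n))$ operations per sample, and as many loads when $M\ll\min(m,n)^2$. This holds even if the Gram matrix is free (Theorem 7.1).
- **(C4)** For long runs, the optimal exponent of $m$ in the cost per sample equals that of the prefix problem (Theorem 7.2). The nonlinear feedback in SGD does not raise the exponent.

## 2 Background and Related Work

### 2.1 Communication-avoiding methods

The matrix powers kernel of $s$-step Krylov methods reduces memory traffic for sparse matrices that partition well [4]. A general dense matrix has no such partition. CA-SGD [1–3] applies to dense data, but it reduces the number of messages between processors at the price of extra arithmetic. We count words moved in the two-level model of Hong and Kung [5], where classical matrix multiplication performs $\Theta(\sqrt M)$ operations per word.

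### 2.2 Matrix multiplication in optimization

Jambulapati, Sidford and Tian [6] evaluate the rank-one linear recurrences of SGD on quadratics in polylogarithmic depth. Their work is at least the number of steps times the dimension. Dereziński and Yang [7] and Lee, Song and Zhang [8] use fast matrix multiplication to solve linear systems and risk minimization problems. Those methods compute a solution by a different iteration. We know of no earlier method that reproduces a given SGD run on general dense data to high accuracy in $\min(m,n)^{1-\Omega(1)}$ operations per sample.

### 2.3 Sources of the techniques

Iterating on a whole trajectory and pipelining the sweeps are standard in parallel time integration [9, 10]. Our estimator is a nested form [12] of variance reduction [11]. The pull toward earlier averages is a multilevel version of the negative momentum in Katyusha [13], and its analysis is in the spirit of Zames–Falb multipliers [14]. The schedule uses multidimensional divide and conquer [15]. The chunking in Lemma 6.3 follows algorithms for dominance products [16] and for dynamic problems with lookahead [17].

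The exact lower bound rests on Ax's theorem [20], the segment argument of [5], and a Jacobian rank argument like Abelson's [22]. Kung [21] bounded the parallel speedup of nonlinear rational recurrences. Saha, Xu, Ye and Yu [23] prove lower bounds for transformers in circuits with exponential and logarithm gates by a different method.

## 3 Notation and Finite-Precision Model

### 3.1 Algorithmic quantities

Let $A$ have rows $a_1,\dots,a_m\in\mathbb R^n$ with labels $y_i$, and let $G=AA^\top$ be the full Gram matrix. Row indices $i_1,\dots,i_T$ are given, for example by a random seed. They are cut into consecutive mini-batches of size $b$, and $h(t)$ is the batch containing position $t$. For a loss $\ell(z,y)$ and step sizes $\eta_h>0$, put
$$\psi_t(z)=\eta_{h(t)}\,\partial_z\ell(z,y_{i_t}).$$
SGD computes margins $z^\star_t$, coefficients $g_t^\star$ and iterates $x^{(h)}$ by
$$z^\star_t=a_{i_t}^\top x^{(h(t)-1)},\qquad g^\star_t=\psi_t(z_t^\star),\qquad x^{(h)}=x^{(0)}-\frac1b\sum_{h(t)\le h}g_t^\star a_{i_t}.$$
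Let $r_t=a_{i_t}^\top x^{(0)}$. Let $K_{tt'}=G_{i_ti_{t'}}/b$ if $h(t')<h(t)$, and $K_{tt'}=0$ otherwise. With $\psi$ acting componentwise, the run is the triangular system
$$z^\star=r-K\psi(z^\star).\tag{1}$$

We write $E=T/m$ for the number of epochs, and $\nu$ for the largest number of times one row occurs among $m$ consecutive samples. Cyclic and reshuffled orders have $\nu\le2$. Uniform i.i.d. sampling with $T\ge m$ has $\nu=O(\log T)$ with probability at least $1-1/T$, by a union bound.

### 3.2 Assumptions

**Assumption 3.1 (Normalized rows).** $\|a_i\|_2\le1$ for all $i$.

**Assumption 3.2 (Convex loss and stable steps).** Every $\psi_t$ is nondecreasing and $\lambda$-Lipschitz, for a fixed $\lambda\in[1,2)$. We set $\kappa=2-\lambda$.

These cover logistic regression with $\eta_h\le4\lambda$ and least squares with $\eta_h\le\lambda$. Since only $G$ enters (1), they also cover kernel SGD, the Kaczmarz method, and Gauss–Seidel for positive semidefinite matrices with unit diagonal. We assume neither strong convexity nor a bounded trajectory.

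### 3.3 Precision and cost

Fix $w\ge\log_2(Tm)$, and suppose $|r_t|$ and $|\psi_t(r_t)|$ are at most $2^{O(w)}$. A *word* holds an $O(w)$-bit fixed-point number. An *operation* is an arithmetic operation on words, a random word, or an evaluation of some $\psi_t$ to word accuracy. The entries of $G$ and $r$ are stored to word accuracy in slow memory. Operands must lie in a fast memory of $M$ words, where $M$ exceeds a suitable constant. The notation $\widetilde O$ hides factors polynomial in $w$ and constants depending on $\lambda$ and $\epsilon$.

An algorithm *reproduces the run to $w$ bits* if it outputs $\widehat g,\widehat z$ with
$$\mathbb E\bigl[\|\widehat g-g^\star\|_1+\|\widehat z-z^\star\|_\infty\bigr]\le2^{-w}.$$
The expectation is over the algorithm's own randomness. Every iterate formed from $\widehat g$ is within $\|\widehat g-g^\star\|_1$ of the true one, and any single iterate can be assembled in $O(T+mn)$ operations.

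Let $\mathrm{MM}(p,p')$ be the cost of multiplying a $p\times p$ matrix by a $p\times p'$ matrix. We use three published bounds. From [18],
$$\mathrm{MM}(p,p)=O(p^{2.38}),\qquad \mathrm{MM}(p,\lceil p^{0.3}\rceil)=O(p^{2+\epsilon})\quad\text{for every }\epsilon>0.\tag{2}$$
From [19], for every $\epsilon>0$ there is an integer $k$ with
$$\mathrm{MM}(p,p^k)=O(p^{k+1+\epsilon}).\tag{3}$$
Each is attained by recursing on a fixed bilinear algorithm over $\mathbb Q$. After clearing denominators, integer products are computed exactly with $O(\log p)$ extra bits.

**Definition 3.3 (Prefix problem).** Given an $m\times m$ matrix $C$ and a list $(j_1,u_1),\dots,(j_N,u_N)$ of row indices and values, compute $\sum_{k'<k}C_{j_kj_{k'}}u_{k'}$ exactly for every $k$.

This is the linear part of (1), with all values known beforehand.

## 4 Algorithm Design

### 4.1 The multilevel algorithm

The algorithm improves a guess for the whole margin vector in $O(w)$ *stages*. A stage consists of many *sweeps* through the positions $1,\dots,T$. On average a sweep evaluates only a small random fraction of them.

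Let $\Gamma=2^{O(w)}$ be a power of two with $\Gamma\ge\|g^\star\|_\infty$, as supplied by Lemma 5.1. We clip every $\psi_t$ to $[-\Gamma,\Gamma]$. This preserves Assumption 3.2 and the solution of (1). The symbol $\widetilde\psi$ denotes computed values of $\psi$.

Fix $q=2^L\ge2$, and set
$$p_l=2^l/q,\qquad c_l=12/p_l,\qquad J=q\lceil24L/\kappa\rceil.$$

> **Algorithm 1 (one stage).** The input is $z^0\in\mathbb R^T$. Put $z^j=z^0$ for $j<0$. For $j=1,\dots,J$:
>
> 1. For $1\le l\le L$, let the *anchor* $\bar z_l^j$ be the mean of $z^i$ over the $2^l$ consecutive indices ending at $i=2^l\lfloor(j-1)/2^l\rfloor$. Write $\bar z_0^j=z^j$.
> 2. For each $l=L,\dots,1$ such that $2^l$ divides $j-1$, make a *pass of level $l$*. Draw a mask $\xi\in\{0,1\}^T$ whose entries have mean $p_l$, and set
> $$u_l=p_l^{-1}\,\xi\circ\bigl(\widetilde\psi(\bar z_l^j)-\widetilde\psi(\bar z_{l+1}^j)\bigr).\tag{4}$$
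> The subtracted term is omitted for $l=L$. The other $u_l$ keep their values.
> 3. Make a *pass of level $0$*. Draw a mask with mean $p_0$. Define $u_0$ and $z^j$ together, by forward substitution in $t$, from (4) with $l=0$ and
> $$z^j+\sum_{l=1}^Lc_l\,(z^j-\bar z_l^j)=r-Kg^j,\qquad g^j=\sum_{l=0}^Lu_l.\tag{5}$$
>
> Return $z^+=J^{-1}\sum_{j=1}^Jz^j$.

The vectors $z^j$ and $\bar z_l^j$ are defined exactly by these formulas but are never stored. Only the entries selected by a mask are approximated.

**Masks.** Fix a power of two $v\ge1$ with $qv\le T$. Cut the positions into *slots* of $\mu=\lceil T/(qv)\rceil$ consecutive positions, and group $v$ consecutive slots into a *window*. Position $t$ then has a window number $\mathrm{win}(t)\in\{0,\dots,q-1\}$ and a slot number $\mathrm{slot}(t)\in\{0,\dots,v-1\}$ within its window. Let $o(t)$ count the occurrences of row $i_t$ in its slot up to and including position $t$.

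Number the passes $k=1,2,\dots$ in order. Masks of positive level have fresh independent entries. A pass $k$ of level $0$ uses
$$\xi^k_t=\chi\bigl(k+\mathrm{win}(t),\ \mathrm{slot}(t),\ i_t,\ o(t)\bigr),\tag{6}$$
where $\chi$ is a table of independent Bernoulli$(1/q)$ variables, drawn afresh for each stage. This sharing makes passes that will run simultaneously use the same few rows. It keeps the independence that the analysis needs.

**Lemma 4.1 (Independence).** Fix a sweep $j$, and let $k$ be its pass of level $0$. Let $\mathcal F_t$ be generated by the $\xi^{k'}_{t'}$ with $k'\le k$ and $t'\le t$. The $t$-th entries of the $L+1$ masks in $g^j$ are independent of each other and of $\mathcal F_{t-1}$.

*Proof.* Only level $0$ needs checking. Suppose $\xi^{k'}_{t'}$, with $k'\le k$ and $t'\le t$, is the same table entry as $\xi^k_t$. The first argument of (6) forces $k'=k$ and equal windows. The other arguments then force $t'=t$. ∎

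### 4.2 Arithmetic and communication cost

**Theorem 4.2 (Main result).** Suppose Assumptions 3.1 and 3.2 hold, $G$ is stored, $m\ge4$ and $E\ge4$. Fix $\epsilon>0$. For any given sample order and batch size, the run can be reproduced to $w$ bits at each of the following expected costs.

**(a)** If $M\le m^2$: $\widetilde O(Tm)$ operations, without fast matrix multiplication, and
$$\widetilde O\Bigl(Tm\bigl(M^{-1/2}+\min\{\nu E^{-1/2},\,E^{-1/3}\}\bigr)\Bigr)\ \text{ words moved.}$$

**(b)** If $E\le m^{1/4}$: $\widetilde O(\nu\sqrt E\,m^{2+\epsilon})$ operations.

**(c)** If $T\ge m^{2.69}$: $\widetilde O(Tm^{0.69})$ operations.

**(d)** If $T\ge m^{c}$, for a constant $c$ depending only on $\epsilon$: $\widetilde O(Tm^{1/2+\epsilon})$ operations.

If only $A$ is given, forming $G$ costs $O(m^2n)$ operations and $O(m^2n/\sqrt M+mn+m^2)$ words, once. This is absorbed in (a) when $T\ge mn$, and in (c) and (d) when $T\ge m^{3/2}n$.

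Section 5 proves that the algorithm converges. Section 6 proves the cost bounds.

## 5 Finite-Precision Analysis

We use the following property of the computed values, which Section 6.1 establishes for any prescribed $\zeta=2^{-O(w)}$.

**(R)** Each value of $\widetilde\psi$ in pass $k$ at position $t$ lies in $[-\Gamma,\Gamma]$ and is within $\zeta$ of the exact value. Given $z^0$, it is determined by the $\xi^{k'}_{t'}$ with $k'\le k$ and $t'<t$. The returned vector $\widetilde z^+$ is within $\zeta$ of $z^+$ in each entry.

Unmarked norms are Euclidean.

### 5.1 Local error bound

**Lemma 5.1 (Energy inequality).** For all $f\in\mathbb R^T$, $\langle f,Kf\rangle\ge-\frac12\|f\|^2$. Moreover, before clipping, $\|g^\star\|\le5T\|\psi(r)\|/\kappa$.

*Proof.* Put $X_h=\sum_{h(t)=h}f_ta_{i_t}$. By Cauchy–Schwarz, $\sum_h\|X_h\|^2\le b\|f\|^2$. Hence
$$2b\,\langle f,Kf\rangle=\Bigl\|\sum_hX_h\Bigr\|^2-\sum_h\|X_h\|^2\ge-b\|f\|^2.$$
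Now take $f=g^\star-\psi(r)$. Assumption 3.2, equation (1) and $\|K\|_2\le T$ give
$$\lambda^{-1}\|f\|^2\le\langle f,z^\star-r\rangle=-\langle f,Kf\rangle-\langle f,K\psi(r)\rangle\le\tfrac12\|f\|^2+T\|f\|\,\|\psi(r)\|.$$
Since $1/\lambda-1/2\ge\kappa/4$, we get $\|f\|\le4T\|\psi(r)\|/\kappa$. ∎

We measure error by
$$B(z)=\sum_{t=1}^T\int_{z_t^\star}^{z_t}\bigl(\psi_t(x)-g_t^\star\bigr)\,dx.$$
This function is nonnegative, convex and $\lambda$-smooth, with gradient $\psi(z)-g^\star$. By [25, Theorem 2.1.5],
$$\langle\psi(z)-g^\star,\,z-z'\rangle\ge B(z)-B(z')+\frac1{2\lambda}\|\psi(z)-\psi(z')\|^2.\tag{7}$$
Setting $z=z^\star$ in (7) and renaming gives
$$\|\psi(z)-g^\star\|^2\le2\lambda B(z).\tag{8}$$

**Theorem 5.2 (One stage).** Under Assumptions 3.1 and 3.2 and property (R),
$$\mathbb E\,B(\widetilde z^+)\le\tfrac12B(z^0)+\rho,\qquad\rho=10\,q\,\Gamma T^2\zeta/\kappa.$$

*Proof.* Fix a sweep $j$ and use the filtration of Lemma 4.1. Since $K$ is strictly lower triangular, (R) shows that the $t$-th entries of $z^j$ and of its anchors are $\mathcal F_{t-1}$-measurable. Put
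$$e=\psi(z^j)-g^\star,\qquad\Delta_l=\psi(z^j)-\psi(\bar z_l^j),$$
so that $\Delta_0=0$. Let $f$ be $g^j-g^\star$ with $\widetilde\psi$ replaced by $\psi$ in (4), at the same arguments. Then $f_t$ is $\mathcal F_t$-measurable, and
$$\|g^j-g^\star-f\|_\infty\le\sum_l2\zeta/p_l\le4q\zeta.$$

*Mean and variance.* The conditional means of the terms (4) telescope, so $\mathbb E[f_t\mid\mathcal F_{t-1}]=e_t$. The mask of level $L$ is identically one. Therefore
$$\operatorname{Var}(f_t\mid\mathcal F_{t-1})\le\sum_{l=0}^{L-1}\frac{(\Delta_{l+1}-\Delta_l)_t^2}{p_l}\le6\sum_{l=1}^L\frac{(\Delta_l)_t^2}{p_l}.$$
The entry $(Kf)_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E\langle e,Kf\rangle=\mathbb E\langle f,Kf\rangle$. Lemma 5.1 and $\|e\|_\infty\le2\Gamma$ now give
$$-\mathbb E\langle e,K(g^j-g^\star)\rangle\le\frac12\mathbb E\|e\|^2+3\sum_{l=1}^L\frac{\mathbb E\|\Delta_l\|^2}{p_l}+8q\Gamma T^2\zeta.\tag{9}$$

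*One sweep.* Subtracting (1) from (5) gives
$$z^j-z^\star+\sum_lc_l(z^j-\bar z_l^j)=-K(g^j-g^\star).$$
Take the inner product with $e$. By (7), the left side is at least
$$B(z^j)+\frac{\|e\|^2}{2\lambda}+\sum_lc_l\Bigl(B(z^j)-B(\bar z_l^j)+\frac{\|\Delta_l\|^2}{2\lambda}\Bigr).$$
Since $c_l/(2\lambda)\ge3/p_l$, the terms in $\Delta_l$ absorb the variance in (9). By (8), $(\frac12-\frac1{2\lambda})\|e\|^2\le(\lambda-1)B(z^j)$. Hence
$$\kappa\,\mathbb EB(z^j)+\sum_lc_l\bigl(\mathbb EB(z^j)-\mathbb EB(\bar z_l^j)\bigr)\le8q\Gamma T^2\zeta.\tag{10}$$

*Summation.* Because $2^l$ divides $J$, convexity gives
$$\sum_{j=1}^JB(\bar z_l^j)\le\sum_{j=1-2^l}^{J-2^l}B(z^j)\le2^lB(z^0)+\sum_{j=1}^JB(z^j).$$
Sum (10) over $j$, and use $c_l2^l=12q$ and convexity once more:
$$\mathbb EB(z^+)\le\frac{12qL}{\kappa J}B(z^0)+\frac{8q\Gamma T^2\zeta}{\kappa}.$$
The first coefficient is at most $1/2$. Rounding $z^+$ changes $B$ by at most $2\Gamma T\zeta$. ∎

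### 5.2 Global convergence

**Corollary 5.3.** Under the same hypotheses, $O(w)$ stages with $\zeta=2^{-O(w)}$ reproduce the run to $w$ bits.

*Proof.* Start from the zero vector, for which $B(0)\le2\Gamma\|z^\star\|_1=2^{O(w)}$. After $S$ stages with fresh masks, the result $z$ satisfies $\mathbb EB(z)\le2^{-S}B(0)+2\rho$. Output $\widehat g=\widetilde\psi(z)$. By (8),
$$\mathbb E\|\widehat g-g^\star\|_1\le\sqrt{2\lambda T\,\mathbb EB(z)}+T\zeta.$$
Output $\widehat z=r-K\widehat g$, computed to within $\zeta$. Then $\|\widehat z-z^\star\|_\infty\le\|\widehat g-g^\star\|_1+\zeta$. It remains to take $S$ and $\log(1/\zeta)$ to be large enough multiples of $w$. ∎

## 6 Implementation with Matrix Products

Append to each stage an output pass, which selects every position and whose argument is $z^+$. A stage then has at most $2J+1=\widetilde O(q)$ passes. Write $u^k$ for the vector (4) produced by pass $k$, with $u^k=0$ for the output pass.

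An *item* is a pair $(k,t)$ with $\xi_t^k=1$. There are $J/2^l$ passes of level $l$, so the expected number of items is
$$T+(L+1)JT/q=\widetilde O(T).$$
We must evaluate at most two arguments for each item. They are handled in the same way, so we describe one.

### 6.1 Weights and rounding

**Lemma 6.1 (Low-rank weights).** The argument of pass $k$ equals
$$\alpha_kr+\beta_kz^0-\sum_{k'\le k}W_{kk'}\,Ku^{k'}.\tag{11}$$
The scalars do not depend on the data or masks, and $W_{kk}=0$ unless pass $k$ has level $0$. The matrix $W$ is a sum of rank-one terms $PQ^\top$, where $P$ and $Q$ have entries in $[-1,1]$, and each index lies in the support of $\widetilde O(1)$ of these vectors. All these scalars can be computed to $O(w)$ bits in $\widetilde O(q)$ operations.

*Proof.* Between passes, describe the state by $D=3L+2$ vectors:

- $r$ and the $L$ anchors;
- the $L$ partially accumulated means that will become the next anchors;
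- the partially accumulated mean $z^+$;
- the current $Ku_1,\dots,Ku_L$.

The argument of pass $k$ and the next state are fixed linear combinations of the present state and $Ku^k$. The argument involves $Ku^k$ only at level $0$. This gives (11). It also shows that, across any cut between passes, the corresponding block of $W$ factors through the $D$ state variables.

Pad the number of passes to a power of two. Partition the strictly lower triangle of $W$ into blocks, each pairing the right and left halves of a dyadic interval of passes. Each block gives $D$ rank-one terms, and each diagonal entry gives one. An index lies in $O(\log J)$ blocks.

The entries of the factors are responses to a unit value in one state variable or one $Ku^{k'}$, with all other inputs zero. They have modulus at most one, because $z^j$ is a convex combination of $r-Kg^j$ and the anchors, and the anchors are means. We compute them by multiplying the $D\times D$ transition matrices outward from each cut, and compute $\alpha_k,\beta_k$ from the start of the stage. Every partial product has entries of modulus at most one, so rounding errors grow only polynomially. ∎

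Round $G$, $r$ and the scalars of Lemma 6.1, with the factor $1/b$ absorbed in $P$. Then evaluate (11) *exactly* from these rounded numbers, $z^0$ and the stored $u^{k'}$. Finally evaluate $\psi_t$ by a deterministic routine and clip the result.

We have $\|u^k\|_\infty\le2q\Gamma$. Also $\|z^0\|_\infty\le2^{O(w)}$ in every stage, since $z^+$ is a convex combination of $z^0$ and the vectors $r-Kg^j$. So $O(w)$ bits make the error in (11) at most $\zeta/4$, and all exact sums fit in a word. The value at $(k,t)$ involves only $u^{k'}_{t'}$ with $k'\le k$ and $t'<t$. Property (R) follows by induction.

### 6.2 The schedule

**Theorem 6.2 (Reduction to prefix problems).** Suppose Assumptions 3.1 and 3.2 hold. Let $q\ge2$ and $v\ge1$ be powers of two with $qv\le T$, and let $\nu'=\max_to(t)$. The run can be reproduced to $w$ bits by solving a sequence of prefix problems for the stored matrix $G$, plus
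$$\widetilde O\bigl(T+T^2/(q^2v)\bigr)$$
other operations in expectation. If problem $I$ has length $N_I$ and involves $m_I$ distinct rows, then
$$\mathbb E\sum_IN_I=\widetilde O(T),\qquad\mathbb E\sum_Im_I=\widetilde O\bigl((q+(v-1)\nu')\,m\bigr).$$
For $v=1$ there are $\widetilde O(q)$ problems.

*Proof.* By Corollary 5.3 it suffices to implement one stage. The final product $K\widehat g$ is one more prefix problem, built as in the transfers below.

*Listing the items.* Call $d=k+\mathrm{win}(t)$ the *diagonal* of item $(k,t)$. There are $\widetilde O(q)$ diagonals. Group the positions by the last three arguments of (6). For each $d$, select groups independently with probability $1/q$, skipping over the others with geometric random variables. Assign each selected position $t$ to pass $d-\mathrm{win}(t)$ if that is a pass of level $0$. Generate the other masks by skipping as well. This lists all items in advance, in $\widetilde O(T)$ expected operations.

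*Layers.* Place an item of level $0$ in layer $2vd+v+\mathrm{slot}(t)$, and any other item in layer $2vd$. A *cell* consists of the items of one level-$0$ pass within one slot.

By (11), item $(k,t)$ depends only on items $(k',t')$ with $k'\le k$ and $t'<t$. Such an item lies on an earlier diagonal unless $k'=k$ and the windows agree. In that case the pass has level $0$ and $\mathrm{slot}(t')\le\mathrm{slot}(t)$. So every dependency comes from a lower layer or from the same cell.

We process the layers in increasing order, padding their number to a power of two. On finishing the left half of a dyadic interval $I$ of layers, we perform a *transfer*. It adds the contributions of all items in the left half to the sums (11) of all items in the right half. Each pair of items in different layers is covered by exactly one transfer, before the later item is processed.

*Cells.* Dependencies inside a cell are resolved in order of $t$ by looking up entries of $G$. This is the inner correction loop of CA-SGD. The mask entries within a cell are independent, so the expected number of pairs is at most $\mu^2/q^2$. There are at most $Jqv$ cells, and empty ones are skipped. The total cost is $\widetilde O(T+v\mu^2)=\widetilde O(T+T^2/(q^2v))$.

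*Transfers.* Fix $I$ and a rank-one term $PQ^\top$ of $W$. Form a list as follows.

- For each item $(k',t')$ in the left half with $Q_{k'}\ne0$, include a source $(i_{t'},Q_{k'}u^{k'}_{t'})$.
- For each item $(k,t)$ in the right half with $P_k\ne0$, include a target $(i_t,0)$.
- Sort by mini-batch, with targets before sources within a batch.

The prefix sum at a target, multiplied by $P_k$, is the required contribution of this term. Append the sources again with opposite signs, which resets all sums to zero. Then concatenate the lists of all terms. The transfer is now a single prefix problem, whose length is $\widetilde O(1)$ times the number of items in $I$. An item lies in $\widetilde O(1)$ intervals, so $\mathbb E\sum N_I=\widetilde O(T)$. Sorting has the same cost.

*Rows.* There are $\widetilde O(q)$ intervals of length at least $2v$, and each has $m_I\le m$. For $v=1$ these are all the transfers. A shorter interval lies in one half of a diagonal. In the first half it has no targets and is skipped. In the second half, (6) shows that layer $2vd+v+c$ uses only rows $i$ with $\chi(d,c,i,o)=1$ for some $o\le\nu'$. The expected number of these rows is at most $\nu'm/q$. There are $\widetilde O(qv)$ such layers, each in $\widetilde O(1)$ intervals, so they contribute $\widetilde O(v\nu'm)$. ∎

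### 6.3 The prefix kernel

**Lemma 6.3.** Apart from $\widetilde O(N)$ operations for sorting, a prefix problem of length $N$ on $m'$ distinct rows can be solved:

1. in $O(Nm')$ operations, moving $O(m'^2+N+Nm'/\sqrt M)$ words;
2. in $O\bigl(Ns+\mathrm{MM}(m',\lceil N/s\rceil)\bigr)$ operations, for any integer $s\ge1$.

*Proof.* (1) Split the rows into $O(1+m'/\sqrt M)$ groups, small enough that a tile of $C$ and two vectors fit in fast memory. Split the list accordingly. For each ordered pair of groups, load the tile once and scan the two sublists in merged order. Keep the vector of running sums for the source group. At each entry of the target group, add the inner product of that vector with the appropriate row of the tile to the answer. Each matrix entry is loaded once, and each list entry $O(1+m'/\sqrt M)$ times.

(2) Cut the list into chunks of length $s$. Let column $c$ of a matrix $U$ hold, for each row index, the sum of its values in the chunks before chunk $c$. Multiplying the relevant $m'\times m'$ submatrix of $C$ by $U$ gives all contributions from earlier chunks. Each answer needs at most $s$ further terms. ∎

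### 6.4 Proof of Theorem 4.2

**(a)** Use Lemma 6.3(1) and $m_I^2\le m\,m_I$. By Theorem 6.2, the expected number of words moved is
$$\widetilde O\Bigl((q+(v-1)\nu')m^2+\frac{T^2}{q^2v}+\frac{Tm}{\sqrt M}\Bigr).$$
With $v=1$ and $q=\Theta(E^{2/3})$, the first two terms are $O(E^{2/3}m^2)$. Alternatively take $q=v\in[\sqrt E,2\sqrt E)$. Then $qv\le T$ and $\mu\le m$, so $\nu'\le\nu$, and the first two terms are $O(\nu\sqrt E\,m^2)$. Both choices use $\widetilde O(Tm)$ operations.

**(b)** Use the second choice, and put $s=\lceil m/\sqrt E\,\rceil$. Problems with $m_I\le s$ cost $O(N_Is)$ by Lemma 6.3(1). For the others use Lemma 6.3(2). Since $E\le m^{1/4}$, we have $E\le s^{2/7}$, so $\mathrm{MM}(s,\lceil E\rceil)=O(s^{2+\epsilon})$ by (2). Cutting the product into pieces of this shape costs
$$O\Bigl(\frac{m_I^2}{s^2}\Bigl(1+\frac{N_I}{sE}\Bigr)s^{2+\epsilon}\Bigr)=O\bigl(m^\epsilon(m\,m_I+N_Is)\bigr).$$
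Summing over $I$ proves the claim.

**(c) and (d)** Suppose $T\ge s\beta^2$ for integers $s\ge1$ and $\beta\ge2$. Take $v=1$ and $q=\Theta(\sqrt{T/s})$. Then $T^2/q^2=O(Ts)$ and $q=O(T/(s\beta))$. Cut the products in Lemma 6.3(2) into blocks of $\beta$ columns. There are $\widetilde O(q+T/(s\beta))$ blocks in expectation, so the total cost is
$$\widetilde O\Bigl(T\Bigl(s+\frac{\mathrm{MM}(m,\beta)}{s\beta}\Bigr)\Bigr).$$
For (c), take $s=\lfloor m^{0.69}\rfloor$ and $\beta=m$, and use (2). For (d), take $s=\lceil\sqrt m\,\rceil$ and $\beta=m^k$ with $k$ from (3). Then $c=2k+1$ suffices. ∎

## 7 Lower Bounds

### 7.1 Exact reformulations

Take $b=1$ and the logistic loss, with labels absorbed in the rows, so that $\psi_t(z)=-\eta_t/(1+e^z)$. Fix the sample order and any positive step sizes. Let $X$ collect the entries of $A$ and $x^{(0)}$.

An *elementary program* is a straight-line program over the reals with operations $+,-,\times,\div,\exp,\log$. Its inputs may be any rational functions of $X$, including real constants and the entries of $G$. Here a word holds one real number, and recomputation is allowed. In exact arithmetic, SGD and CA-SGD are elementary programs.

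**Theorem 7.1 (Cost of exactness).** Suppose an elementary program outputs the final iterate $x^{(T)}$ of this run exactly, for all $X$ in a nonempty open set. Suppose the sample order contains $p$ disjoint intervals, each with at least $k$ distinct rows, where $4\le k\le n$. Then the program performs at least $pk(k-3)/4$ operations and loads at least $p\bigl(k(k-3)/2-M\bigr)$ words.

Let $k=\lfloor\min(m,n)/2\rfloor$ and $T\ge4m$. Cyclic and reshuffled orders have $p=\Omega(T/k)$. So does uniform i.i.d. sampling with high probability, because each draw is new to the current interval with probability at least $1/2$. For large $k$ and $M\le k^2/4$, both bounds are then $\Omega(T\min(m,n))$.

We use Ax's theorem [20, Theorem 3] in the following form. If real-analytic functions $\alpha_1,\dots,\alpha_D$ on a ball are $\mathbb Q$-linearly independent modulo constants, then the transcendence degree of $\mathbb R(\alpha_i,e^{\alpha_i}:i\le D)$ over $\mathbb R$ is at least $D$ plus the generic rank of their Jacobian. With $F_0=\mathbb R(X)$, it follows that
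$$\operatorname{trdeg}_{F_0}F_0(\alpha_i,e^{\alpha_i}:i\le D)\ge D.\tag{12}$$
To see this, append real multiples of the $N$ coordinates of $X$, chosen to preserve independence. Only countably many multiples are excluded at each choice. Ax's bound becomes $D+2N$. Discard the $N$ added exponentials and subtract $\operatorname{trdeg}_{\mathbb R}F_0=N$.

*Proof of Theorem 7.1.* Restrict $X$ to a ball on which all values are analytic. Write $z_t$ for $z_t^\star$, and put $z_{T+1}=a_1^\top x^{(T)}$, extending $K$ by the corresponding row. Append the ordinary SGD recurrence to the program. Let $F$ be the field generated over $F_0$ by all resulting values.

The *exponent* of an $\exp$ operation is its argument, and that of a $\log$ operation is its result. Let $V_\tau$ be the $\mathbb Q$-span, modulo constants, of the exponents of the first $\tau$ operations. Let $V$ be the span of all exponents.

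*Step 1: derivations.* Let $\Omega$ be the space of differentials of $F$ over $F_0$. Its dimension is $\operatorname{trdeg}_{F_0}F$, which is at least $\dim V$ by (12). For an exponent $\alpha$, put
$$\omega(\alpha)=e^{-\alpha}\,\mathrm d(e^\alpha)-\mathrm d\alpha.$$
If an integer combination of exponents is constant, so is the corresponding product of exponentials. Hence $\omega$ extends to a $\mathbb Q$-linear map on $V$. By the chain rule and induction along the program, $\omega(V)$ spans $\Omega$. So $\omega$ takes a $\mathbb Q$-basis of $V$ to an $F$-basis of $\Omega$.

Every linear functional $\varphi:V\to\mathbb Q$ therefore defines a derivation $\partial_\varphi$ of $F$ that vanishes on $F_0$ and satisfies
$$\partial_\varphi e^\alpha=e^\alpha\bigl(\partial_\varphi\alpha+\varphi(\alpha)\bigr)\quad\text{for every exponent }\alpha.\tag{13}$$
If $\varphi$ vanishes on $V_\tau$, then $\partial_\varphi$ annihilates all values of the first $\tau$ operations.

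*Step 2: independence.* We claim that $z_1,\dots,z_t$ are $\mathbb Q$-independent modulo constants, and that $e^{z_1},\dots,e^{z_t}$ are algebraically independent over $F_0$. The first claim implies the second by (12), since each margin is rational over $F_0$ in the earlier exponentials.

The first claim holds for $t=1$. For $t\ge2$, the field $F_0(e^{z_1},\dots,e^{z_{t-2}})$ contains $z_1,\dots,z_{t-1}$. By induction it does not contain $z_t$, because $K_{t,t-1}$ is a nonzero polynomial in $X$. This proves both claims. In particular, the functions $\sigma_t=\psi_t'(z_t)>0$ are algebraically independent over $F_0$.

*Step 3: the margins appear in order.* By (1) and (13),
$$\partial_\varphi z_t=-\sum_{t'<t}K_{tt'}\,\sigma_{t'}\bigl(\partial_\varphi z_{t'}+\varphi(z_{t'})\bigr).\tag{14}$$
Thus $\partial_\varphi z_t$ is a polynomial over $F_0$ in $\sigma_1,\dots,\sigma_{t-1}$, with linear part $-\sum_{t'<t}K_{tt'}\varphi(z_{t'})\sigma_{t'}$.

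Suppose $f=\sum_{t'\le t}n_{t'}z_{t'}$ lies in $V_\tau$, where the $n_{t'}$ are rational, $n_t\ne0$ and $t\ge2$. For every $\varphi$ vanishing on $V_\tau$ we have $\partial_\varphi f=0$. The coefficient of the monomial $\sigma_{t-1}$ then gives $\varphi(z_{t-1})=0$. Hence $z_{t-1}\in V_\tau$. Repeating the argument puts $z_1,\dots,z_{t-1}$ in $V_\tau$, and therefore $z_t$ too. Consequently
$$V_\tau\cap\operatorname{span}_{\mathbb Q}(z_1,\dots,z_T)=\operatorname{span}_{\mathbb Q}(z_1,\dots,z_{\theta(\tau)})$$
for an integer $\theta(\tau)$ that starts at zero and grows by at most one per operation. The function $z_{T+1}$ is a polynomial in $X$ and the outputs. The same coefficient argument applied to it shows that $\theta=T$ by the end of the original program.

*Step 4: one interval.* Let $\mathcal I=\{t_0+1,\dots,t_1\}$ be one of the $p$ intervals. Let $\tau_0$ and $\tau_1$ be the first times at which $\theta$ equals $t_0$ and $t_1$. Consider the segment of operations $\tau_0+1,\dots,\tau_1$. Let $f_1,\dots,f_Q$ be the values that it uses but does not compute.

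For each $i\in\mathcal I$, Step 3 lets us choose $\varphi_i$ vanishing on $V_{\tau_0}$, with $\varphi_i(z_j)$ equal to $1$ for $j=i$ and $0$ for all other $j\le T$. Put $Z_{ji}=\partial_{\varphi_i}z_j$ for $i,j\in\mathcal I$.

Each such $z_j$ is a constant plus a rational linear combination of exponents of the first $\tau_1$ operations. The derivations annihilate all values computed before the segment. Applying the chain rule and (13) inside the segment therefore expresses $Z$ as an analytic function of $f_1,\dots,f_Q$.

Let $K_{\mathcal I}$ be the restriction of $K$ to $\mathcal I$, and let $S=\operatorname{diag}(\sigma_t)_{t\in\mathcal I}$. Equation (14) gives $Z=-K_{\mathcal I}S(Z+\mathrm{Id})$. The matrix $Z$ is strictly lower triangular, so
$$K_{\mathcal I}S=-Z(\mathrm{Id}+Z)^{-1}.$$
Choose $k$ positions in $\mathcal I$ with distinct rows. Their $\binom k2$ pairwise inner products are now analytic functions of $f_1,\dots,f_Q$ and $k$ of the $\sigma_t$. As functions of $X$, these inner products have Jacobian rank $\binom k2$ wherever the rows are linearly independent. Such points are dense because $k\le n$. Hence $Q\ge\binom k2-k=k(k-3)/2$.

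The segment performs at least $Q/2$ operations and at least $Q-M$ loads. Disjoint intervals give disjoint segments, and summing proves the theorem. ∎

### 7.2 Finite-precision reformulations

Let $\gamma_{\rm sgd}$ be the infimum of those $\gamma\ge0$ such that, for some $c$, every run satisfying Assumptions 3.1 and 3.2 can be reproduced in $\widetilde O(Tm^\gamma+m^c)$ expected operations from a stored $G$. Define $\gamma_{\rm pre}$ in the same way for prefix problems with $O(w)$-bit integer entries, with $N$ in place of $T$ and failure probability at most $2^{-w}$.

**Theorem 7.2 (Equal exponents).** $\gamma_{\rm sgd}=\gamma_{\rm pre}\le1/2$.

*Proof.* Given a prefix algorithm with parameters $\gamma,c$, apply Theorem 6.2 with $v=1$ and $q=\Theta(\sqrt T)$. The cost is
$$\widetilde O(Tm^\gamma+\sqrt T\,m^c)=\widetilde O(Tm^\gamma+m^{2c}).$$
Outputs can be truncated at $2^{O(w)}$, so failures have negligible effect once the prefix algorithm is run with a large enough multiple of $w$. Thus $\gamma_{\rm sgd}\le\gamma_{\rm pre}$. Lemma 6.3(2) and (3) give $\gamma_{\rm pre}\le1/2$.

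Conversely, given a prefix problem, build a least-squares data set with $O(mw)$ rows, scaled by a small power of two $\vartheta$. It has *query rows* $\vartheta C_j$ with label $0$, where $C_j$ is row $j$ of $C$. It has *update rows* $\vartheta e_j$, with one copy for each label $\pm2^l$, $0\le l\le O(w)$. For each entry $(j,u)$ of the list, sample query row $j$, and then copies of update row $j$ whose labels sum to $u$. Take $b=\eta=1$ and $x^{(0)}=0$. The run has $T=O(Nw)$ samples, and
$$z^\star_t=\sum_{t'<t}K_{tt'}\,y_{i_{t'}}-\sum_{t'<t}K_{tt'}\,z^\star_{t'}.$$
At a query, the first sum is $\vartheta^2$ times the desired answer.

Let $Y=2^{O(w)}$ bound the absolute labels and the squared norms of the unscaled rows. If $T\vartheta^2Y\le1/2$, induction gives $|z^\star_t|\le2T\vartheta^2Y^2$. The second sum is then at most $2T^2\vartheta^4Y^3$ in modulus. For a suitable $\vartheta=2^{-O(w)}$, both assumptions hold and $z_t^\star/\vartheta^2$ is within $1/8$ of the integer answer. Form the Gram matrix in $\widetilde O(m^3)$ operations, reproduce the run to $O(w)$ bits, and round. By Markov's inequality all answers are correct with probability at least $1-2^{-w}$. ∎

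## 8 Discussion

For $n\ge m$, stable step sizes and the usual sampling rules, single-sample logistic SGD costs $\Theta(m)$ operations per sample in any optimal elementary program. Long runs cost at most $m^{1/2+\epsilon}\operatorname{poly}(w)$ per sample when $w$ bits suffice. Data movement falls from $\Theta(m)$ to $\widetilde O(m/\sqrt M)$ words per sample when $M\ll m^2$ and $E\ge\nu^2M$, which is the saving that blocking gives in classical matrix multiplication. In this setting, algebraic rearrangement cannot remove the memory traffic behind the GEMV bottleneck of [1], but a convergent iteration on the trajectory can.

The results are asymptotic, and we report no experiments. The hidden powers of $w$ are large, and parts (b)–(d) of Theorem 4.2 use matrix multiplication algorithms that are not practical. The method stores $G$ and gains nothing on a single epoch. It reproduces a prescribed run, and other methods may be cheaper when only a minimizer is wanted.

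We have not shown that the exponent $1/2$ is optimal. By Theorem 7.2, lowering it is equivalent to finding a faster algorithm for the prefix problem. We do not know whether recent algorithms for selected entries of thin matrix products [24] can be adapted to do so.
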